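# On the smallest ℓ^∞ distance between distribution functions that rank tests can detect, with applications to the Kolmogorov–Smirnov and binary tree tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent samples of sizes $n_1,\dots,n_p$, with total $n$, are drawn from continuous distribution functions that differ by at most $\delta$ in supremum norm. We determine asymptotically the largest probability with which a rank test of level $\alpha$ can reject their equality. For two samples with $\min(n_1,n_2)/\sqrt n\to\infty$, it is $\Phi(\Phi^{-1}(\alpha)+\sqrt{2n}\,n_1n_2\delta^2)+o(1)$. For three samples with proportions bounded away from zero, it is $\Phi(\Phi^{-1}(\alpha)+\sqrt{2n_1n_2n_3}\,\delta)+o(1)$. Explicit statistics attain both values. For any larger fixed number of samples, again with proportions bounded away from zero, the shift is $\kappa n^{3/2}\delta$, where $\kappa$ is the value of an isoperimetric problem. As an application, fix the level, the power and the number of samples, and take equal sample sizes. To detect every alternative that some rank test detects with $m$ observations per sample, the Kolmogorov–Smirnov test needs order $m^{5/2}$ observations for two samples, and its pairwise version needs order $m^3$ for three or more. The weighted ℓ² tests of Caron, Holmes and Rio need $O(m^2\log^3m)$ in both cases.

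**Key-words:** rank test, Kolmogorov distance, power envelope, runs, binary tree

## 1 Introduction

Distances between empirical distribution functions give distribution-free tests when they depend on the data only through ranks. The best known is the ℓ^∞ distance of the Kolmogorov–Smirnov test. Caron, Holmes and Rio (2012) proposed instead a weighted ℓ² distance on a binary tree of pooled quantiles. In their simulations it detects several kinds of difference earlier, both for two samples and for four. This raises a more basic question: how much of the information in the ranks can the ℓ^∞ distance miss? The Kolmogorov–Smirnov test needs a distance of order $n^{-1/2}$. We ask how small the distance must be before every rank test fails, and what happens at that threshold.

The question is also one of robustness. If the null hypothesis holds only up to an error $\delta$ in the distribution functions, for which $\delta$ does every rank statistic keep its null sampling distribution? We answer it with exact constants, assuming nothing about the distributions beyond continuity. For samples of comparable sizes, the threshold is of order $n^{-5/4}$ for two samples and $n^{-3/2}$ for three or more. The difference has a geometric cause. The differences between three distribution functions trace a curve in the plane, and the ranks are sensitive to the area that this curve encloses.

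Classical efficiency calculations, such as those of Capon (1965) and Klotz (1967), concern particular families of alternatives. The closest earlier result that we know is due to Diakonikolas, Kane and Nikishkin (2015). Their Proposition 3 shows that the runs statistic of Wald and Wolfowitz (1940) separates two laws carried by alternate cells of a $k$-cell grid with $O(k^{4/5})$ observations. Thus some alternatives at distance of order $n^{-5/4}$ are detectable. Their matching lower bound concerns specially constructed pairs, whereas we need a bound for every pair. Hàn, Kiwi and Pavez-Signé (2021) show, in the language of word limits, that a small distance forces the ranks to be nearly uniform when the sample size is fixed. Replacing one observation at a time gives the elementary total variation bound $O(n^2\delta)$, which misses both thresholds. Signed areas appear in the analysis of three-letter word statistics and intransitive dice by Even-Zohar, Lakrec and Tessler (2020), who also use the orthogonal basis in which we expand the likelihood.

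Section 2 states the two-sample result. Section 3 uses it to compare the Kolmogorov–Smirnov and binary tree tests, and Section 4 treats more than two samples. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 A power envelope for two-sample rank tests

We observe independent samples of sizes $n_1,\dots,n_p$ from continuous distribution functions $F_1,\dots,F_p$, and test $H_0:F_1=\dots=F_p$. Write $n=\sum_a n_a$, $\lambda_a=n_a/n$ and $H=\sum_a\lambda_aF_a$.

Let $a_i$ be the sample to which the $i$th smallest observation belongs. We call $a_1\dots a_n$ the *word* of the data. A rank test is a possibly randomized function of the word. The test *based on* a statistic rejects for its large values and has exact level $\alpha$. We write $\mathrm{TV}$ for the total variation distance between the law of the word and its law under $H_0$. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(\alpha)$.

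**Definition 1** *The envelope $\pi(\delta)$ is the supremum of the probability of rejection, over all rank tests of level $\alpha$ and all continuous $F_1,\dots,F_p$ with $\max_{a,b}\|F_a-F_b\|_\infty\le\delta$.*

The test in this definition may be designed for the alternative. A single test nevertheless attains the supremum asymptotically. For $p=2$, put

$$\xi_i=\frac{\mathbf 1\{a_i=1\}-\lambda_1}{\sqrt{\lambda_1\lambda_2}},\qquad V=\frac1{\sqrt{2n}}\sum_{i=1}^{n-2}\xi_i(\xi_{i+1}-\xi_{i+2}).$$

The lag-one part of $V$ is the runs statistic, up to an affine change and end effects.

**Theorem 1** *Let $p=2$, and let $n\to\infty$ with $\min(n_1,n_2)/\sqrt n\to\infty$. Then*

$$\sup_{\delta\ge0}\Big|\pi(\delta)-\Phi\big(z_\alpha+\sqrt{2n}\,n_1n_2\,\delta^2\big)\Big|\longrightarrow0. \tag{1}$$

*The same holds if the supremum in Definition 1 is taken over the distributions only, with the test based on $V$.*

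The upper and lower bounds are proved in Appendices A.3 and A.4. In the extremal alternatives, $F_1-F_2$ switches between $\delta$ and $-\delta$ many times between consecutive observations.

For samples of comparable sizes, (1) says that all rank tests keep their asymptotic level throughout the neighbourhood if and only if $\delta=o(n^{-5/4})$. There is also a finite-sample bound, proved in Appendix A.1.

**Proposition 1** *Let $p=2$. There is an absolute constant $C$ such that, for all sample sizes and all continuous $F_1,F_2$,*

$$\mathrm{TV}\le C\,n^{1/4}\sqrt{n_1n_2}\,\|F_1-F_2\|_\infty .$$

## 3 Comparison of the ℓ^∞ and ℓ² tests

The binary tree test splits the pooled sample recursively at its medians. In the notation of Caron et al. (2012), node $j$ contains $n_j^{(12)}$ observations, of which $n_j^{(1)}$ belong to the first sample, and its left child is $j0$. The statistic is

$$T=\sum_j w_j\Big(n_{j0}^{(1)}-n_j^{(1)}\,n_{j0}^{(12)}/n_j^{(12)}\Big)^2,$$

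summed over the levels $0,\dots,\lfloor\log_2n\rfloor-1$. The weights make the null mean of each term at level $k$ equal to $2^{-k}$. For two samples of size $N$, all weights are of order $1/N$.

We compare tests by the sample size that they need in order to match the best rank test. This criterion is adapted from the competitive analysis of Acharya et al. (2012) for discrete distributions. Fix a target power $\beta\in(\alpha,1)$ and take equal sample sizes.

**Definition 2** *An alternative is $m$-detectable if some rank test of level $\alpha$, with $m$ observations per sample, has power at least $\beta$ against it. For a given test of level $\alpha$, let $N(m)$ be the least sample size from which onward its power is at least $\beta$ against every $m$-detectable alternative.*

**Proposition 2** *Let $p=2$. There are positive constants $c,C$, depending on $\alpha$ and $\beta$, such that for all large $m$,*

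$$c\,m^{5/2}\le N_{\rm KS}(m)\le C\,m^{5/2},\qquad c\,\frac{m^2}{\log m}\le N_{\rm tree}(m)\le C\,m^2\log^3m .$$

See Appendix A.6 for the proof. Under this criterion, which ranges over all continuous alternatives, the tree test improves on the Kolmogorov–Smirnov test by a power of $m$.

## 4 Extension to three or more samples

With $p\ge3$ samples, the ranks can detect a preference for one cyclic order of the labels. The size of this effect is governed by an isoperimetric problem.

**Definition 3** *A loop of length $\tau>0$ is a Lipschitz path $\gamma$ in $\mathbb R^p$ whose coordinates are nondecreasing, always differ by at most $1$, and each increase by $\tau$ in total. Put*

$$A_{abc}(\gamma)=\int(\gamma_a-\gamma_c)\,d(\gamma_b-\gamma_c),\qquad \kappa=\sup_\gamma\frac1\tau\Big(2\sum_{a<b<c}\lambda_a\lambda_b\lambda_c\,A_{abc}(\gamma)^2\Big)^{1/2}.$$

Appendix A.2 shows that

$$2\lambda_1\lambda_2(1-\lambda_1-\lambda_2)\le\kappa^2\le2\sum_{a<b<c}\lambda_a\lambda_b\lambda_c . \tag{2}$$

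The two sides coincide when $p=3$.

**Theorem 2** *Fix $p\ge3$, and let $n\to\infty$ with all $\lambda_a$ bounded away from zero. Then*

$$\sup_{\delta\ge0}\Big|\pi(\delta)-\Phi\big(z_\alpha+\kappa\,n^{3/2}\delta\big)\Big|\longrightarrow0. \tag{3}$$

*For $p=3$, the shift equals $\sqrt{2n_1n_2n_3}\,\delta$. In that case the envelope is attained, in the sense of Theorem 1, by the test based on*

$$V_3=\#\{i:a_ia_{i+1}\in\{12,23,31\}\}-\#\{i:a_ia_{i+1}\in\{21,32,13\}\}.$$

We prove this together with Theorem 1. Combined with Proposition 1, it shows that for $n^{-3/2}\ll\delta\ll n^{-5/4}$ there are three distributions that $V_3$ detects with power tending to one, although no rank test applied to two of the samples has asymptotic power above its level.

The order $n^{-3/2}$ cannot be lowered by letting $p$ grow, even if every observation has its own distribution.

**Proposition 3** *Let $p$ and the sample sizes be arbitrary. Partition the line into intervals $I$ with $1/(4n)\le H(I)\le4/n$. Let $\omega_I$ be the supremum of $|F_a(I')-F_b(I')|$ over all $a,b$ and all intervals $I'\subset I$. Then, with absolute constants,*

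$$\mathrm{TV}^2\le Cn^2\sum_I\omega_I^2,\qquad\text{and in particular}\qquad \mathrm{TV}\le Cn^{3/2}\max_{a,b}\|F_a-F_b\|_\infty .$$

For several samples, Caron et al. (2012) use the statistic $T_2=\sum_j2^{-l(j)}S_j$. Here $l(j)$ is the level of node $j$, and $S_j$ is the chi-squared statistic of its split, normalized by the hypergeometric covariance. They compare it with the largest pairwise Kolmogorov–Smirnov statistic.

**Proposition 4** *Fix $p\ge3$. There are positive constants $c,C$, depending on $p,\alpha,\beta$, such that for all large $m$ these two tests satisfy*

$$c\,m^3\le N_{\rm KS}(m)\le C\,m^3,\qquad N_{\rm tree}(m)\le C\,m^2\log^3m .$$

Propositions 3 and 4 are proved in Appendices A.5 and A.6. Table 1 collects the results.

| | Smallest detectable ℓ^∞ distance | $N(m)$, K-S | $N(m)$, tree test |
|---|---|---|---|
| $p=2$ | $n^{-5/4}$ | $m^{5/2}$ | $m^2$, up to logarithms |
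| fixed $p\ge3$ | $n^{-3/2}$ | $m^3$ | at most $m^2\log^3m$ |

Table 1: Orders of magnitude for equal sample sizes, at fixed level and power.

## 5 Discussion

Theorems 1 and 2 give the exact asymptotic sensitivity of rank tests to a perturbation of the null hypothesis in Kolmogorov distance. They also support the proposal of Caron et al. (2012): the maximum distance can overlook polynomially more than the tree distance, and the gap widens with a third sample.

These are worst-case statements. The extremal alternatives oscillate rapidly, and the results do not order the tests for a given location or scale family. Nor do we claim that the tree test is the best omnibus test under Definition 2. We have not determined the rate of convergence in (1) and (3), a closed form for $\kappa$ when $p\ge4$, or the two-sample envelope when one sample has size $O(\sqrt n)$.

## A Proofs

Applying $H$ to the data changes neither the word, almost surely, nor the Kolmogorov distances. We may therefore assume that $H$ is uniform on $[0,1]$. Then $F_a$ has a density $f_a\le1/\lambda_a$. Expectation under $H_0$ is written $\mathbb E_0$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. Constants may change from line to line.

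### A.1 Upper bounds for the likelihood ratio of the ranks

Choose $e_1,\dots,e_p\in\mathbb R^{p-1}$ with $\sum\lambda_ae_a=0$ and $\sum\lambda_ae_ae_a^\top=\mathrm{Id}$. Then $\langle e_a,e_b\rangle=\mathbf 1\{a=b\}/\lambda_a-1$. Put $\xi_i=e_{a_i}$, with the sign chosen as in Section 2 when $p=2$. For a scale $\nu>0$, define

$$B(x)=\nu\sum_a\lambda_aF_a(x/\nu)\,e_a,\qquad 0\le x\le\nu .$$

We have $f_a(x/\nu)=1+\langle B'(x),e_a\rangle$. If all Kolmogorov distances are at most $\delta$, then

$$|B|\le g:=\nu\delta\Big(\sum_{a<b}\lambda_a\lambda_b\Big)^{1/2}.$$

Take a subinterval of $[0,\nu]$ of length $L$. Let $U_1<\dots<U_M$ be the order statistics of $M$ uniform points in it, and let $U_0,U_{M+1}$ be its endpoints. Give the point $x$ the label $a$ with probability $\lambda_af_a(x/\nu)$. Under $H_0$ the labels are independent with law $\lambda$. As in Hoeffding (1951), the likelihood ratio of the word is

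$$\ell=\mathbb E_U\prod_{i=1}^M\big(1+\langle B'(U_i),\xi_i\rangle\big)=\sum_{S\subset\{1,\dots,M\}}\Big\langle\rho_S,\bigotimes_{i\in S}\xi_i\Big\rangle,\qquad \rho_S=\mathbb E\bigotimes_{i\in S}B'(U_i). \tag{4}$$

Under $H_0$ the terms are orthogonal, with second moments $|\rho_S|^2$.

**Lemma 1** *Let $\theta=gM/L$ and $r=|S|$. For $i\in S$, let $D_i$ be the distance from $i$ to the nearest other element of $S\cup\{0,M+1\}$.*

*(i) If $p=2$ or $r=1$, then $|\rho_S|\le(C\theta)^r\prod_{i\in S}D_i^{-1/2}$.*

*(ii) For any $p$, if $S'\subset S$ contains no two consecutive integers, then $|\rho_S|\le(2\theta)^{|S'|}\|B'\|_\infty^{r-|S'|}$.*

*(iii) For any $p$, $\sum_{|S|=1}|\rho_S|^2\le C\theta^2\log(2M)$. For $p=2$, $\sum_{|S|=r}\rho_S^2\le(C\theta^2\sqrt M)^r$.*

*The constants are absolute.*

*Proof.* (i) Split $S$ into maximal runs of consecutive integers. Give a run $\{i,\dots,i+j-1\}$ with $j\ge2$ the window of indices $[i-1,i+j]$. Give a singleton $\{i\}$ the window $[i-w,i+w]$, where $w=\max(1,\lfloor D_i/2\rfloor)$. These windows lie in $[0,M+1]$ and have disjoint interiors.

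Condition on the order statistics at the ends of the windows. The points inside the windows then form independent uniform samples. Consider a window whose ends are at distance $Q$.

For a run of length $j\ge2$, the function $B'$ is scalar, so the product over the run does not depend on the order of its points. Its conditional mean is the $j$th power of the average of $B'$, and is at most $(2g/Q)^j$ in absolute value.

For a singleton, $U_i$ is the median of $2w-1$ uniform points. Its density $q$ is unimodal and at most $C\sqrt w/Q$. The upper level sets of $q$ are intervals, so $|\int qB'|\le2g\sup q\le Cg\sqrt w/Q$.

The ratios $Q/L$ are components of a Dirichlet vector of total parameter $M+1$. Their parameters are $d=j+1$ for a run, and $d=2w$ for a singleton, for which we put $j=1$. Therefore

$$\mathbb E\prod(Q/L)^{-j}=\frac{M!}{(M-r)!}\prod\frac{(d-j-1)!}{(d-1)!}.$$

The factor on the right is $1/j!$ for a run and $1/(2w-1)$ for a singleton. Since $w\ge D_i/3$, and $D_i=1$ inside a run, (i) follows.

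(ii) Condition on all $U_i$ with $i\notin S'$. Apply the same formula to the windows $[i-1,i+1]$, $i\in S'$, and bound the other factors by $\|B'\|_\infty$.

(iii) The first bound follows directly from (i). For the second, let $k_0,\dots,k_r$ be the gaps of $S\cup\{0,M+1\}$. Then

$$\prod_{i\in S}D_i^{-1}\le\prod_{s=1}^r\big(k_{s-1}^{-1}+k_s^{-1}\big).$$

Expand the right side into $2^r$ monomials. In one of them, let $u_0,u_1,u_2$ be the numbers of gaps with exponents $0,-1,-2$. Then $u_1+2u_2=r$ and $u_0=u_2+1$. Since the gaps sum to $M+1$, one gap with exponent zero is determined by the others. The sum of this monomial over $S$ is therefore at most $(2M)^{u_2}(1+\log M)^{u_1}\le(2\sqrt M)^r$. ∎

*Proof of Proposition 1.* Take $\nu=L=M=4n$ and $\delta=\|F_1-F_2\|_\infty$, so that $\theta=g=4\sqrt{n_1n_2}\,\delta$. Lemma 1 gives

$$\mathbb E_0(\ell-1)^2\le\sum_{r\ge1}(Cg^2\sqrt n)^r.$$

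Hence the law of this word is within $Cgn^{1/4}$ of its null law in total variation, the claim being trivial unless $gn^{1/4}$ is small.

The label counts have the same law under both hypotheses. By Chebyshev's inequality, with probability at least $1/2$ they are at least $n_1$ and $n_2$. Given such counts, retaining $n_a$ randomly chosen letters of each label $a$ produces the word of the original problem. So $\mathrm{TV}$ is at most twice the preceding bound. ∎

### A.2 Upper bounds for the area of a loop

**Lemma 2** *Every loop satisfies $|A_{abc}|\le\tau$. For $p=3$ there is a loop with $A_{123}=\tau$.*

*Proof.* Put $x=\gamma_3-\gamma_2$, $y=\gamma_1-\gamma_3$ and $z=\gamma_2-\gamma_1$. These return to their initial values, and

$$2A_{123}=\int x\,d\gamma_1+y\,d\gamma_2+z\,d\gamma_3 .$$

We use a calibration, that is, we add an exact differential $d\psi$ to the integrand. Let $\psi=-|x|^3(y-z)/6$ on the region $|x|\ge\max(|y|,|z|)$, and define it on the other two regions by cyclic permutation. The definitions agree on common boundaries, such as $y=-x$, $z=0$. So $\psi$ is Lipschitz on the relevant bounded set, and $\int d\psi=0$.

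In the first region, $w=y-z$ satisfies $|w|\le|x|\le1$. After adding $d\psi$, the coefficient of $d\gamma_1$ is $x-|x|^3/3\le2/3$. The coefficients of $d\gamma_2$ and $d\gamma_3$ are

$$-\frac x2+\frac{|x|^3}6\pm\frac w2\,(1+x|x|).$$

They are at most $2x^3/3$ if $x\ge0$, and at most $|x|-|x|^3/3$ if $x\le0$. All three coefficients are thus at most $2/3$, and by symmetry this holds in every region. The coordinates are nondecreasing, so $2A_{123}\le\frac23\cdot3\tau$. Exchanging two labels bounds $-A_{123}$.

Equality holds for the polygonal path through

$$(1,0,0),\ (1,1,0),\ (1,2,1),\ (1,2,2),\ (2,2,3),\ (3,2,3),\ (4,3,3).$$

It has $\tau=3$, and $(\gamma_1-\gamma_3,\gamma_2-\gamma_3)$ runs anticlockwise around a hexagon of area $3$. ∎

The lemma gives the upper bound in (2). For the lower bound, take this last loop and set $\gamma_a=\gamma_3$ for $a>3$.

For a loop, put $\Gamma=\sum\lambda_a\gamma_ae_a$ and $\mathcal A=\int\Gamma\otimes d\Gamma$. Then $|\Gamma|\le1$, the matrix $\mathcal A$ is antisymmetric, and

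$$A_{abc}=e_a^\top\mathcal Ae_b+e_b^\top\mathcal Ae_c+e_c^\top\mathcal Ae_a. \tag{5}$$

If $a,b,c$ are independent with law $\lambda$, the three terms are uncorrelated and each has second moment $|\mathcal A|^2$. It follows that $\kappa=\sup|\mathcal A|/\tau$.

Now consider the path $\gamma_a(x)=F_a(x/\nu)/\delta$ for $s\le x\le t$, and put $\tau=(t-s)/(\nu\delta)$. Each coordinate increases by at most $\tau+2$, so one straight segment completes the path to a loop of length $\tau+2$. Along the original path, $\Gamma=B/(\nu\delta)$. Hence

$$\Big|\int_s^tB\otimes dB\Big|\le\kappa\,\nu\delta\,(t-s)+C(\nu\delta)^2. \tag{6}$$

### A.3 Upper bounds for the power

The functions in (1) and (3) are nondecreasing in $\delta$, with values in $[\alpha,1]$. The same is true of the largest power of a fixed test of exact level $\alpha$. It therefore suffices to treat $\delta=\delta_n$ chosen so that the shift, $\sqrt{2n}\,n_1n_2\delta^2$ or $\kappa n^{3/2}\delta$, equals a fixed $\sigma\in(0,\infty)$.

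**A more informative experiment.** Put $L=\lceil n^{3/4}\rceil$ if $p=2$, and $L=\lceil n^{1/4}\rceil$ if $p\ge3$. Let $\nu$ be the least multiple of $L$ above $n+n^{4/5}$. Then $2ng^4\to\sigma^2$ if $p=2$, and $g\asymp\nu\delta\asymp n^{-1/2}$ if $p\ge3$.

Take a Poisson process of rate one on $[0,\nu]$, labelled as in A.1. Divide $[0,\nu]$ into blocks of length $L$, and observe the word in each block. Label $a$ occurs $n_a+\lambda_an^{4/5}(1+o_P(1))$ times. With probability tending to one we can thus retain $n_a$ random letters of each label and obtain the original word. It is enough to bound the power of tests of level $\alpha+o(1)$ in this experiment.

The numbers $M$ of points in the blocks have the same law under both hypotheses. With probability tending to one, they all satisfy $|M/L-1|\le L^{-1/3}$. We condition on such numbers. All estimates below are uniform in them and in the alternative.

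The blocks are independent. Write the likelihood ratio (4) of a block as $1+W+R$. For $p=2$, let $W$ consist of all terms with $|S|=2$. For $p\ge3$, let it consist of the terms with $S=\{i,i+1\}$. We prove that, summing over blocks,

$$\sum\mathbb E_0R^2\to0,\qquad\sum\mathbb E_0W^4\to0,\qquad s_n^2:=\sum\mathbb E_0W^2\le\sigma^2+o(1). \tag{7}$$

We will use an exact expression for the coefficients of order two. Let $t_1<\dots<t_{M-2}$ be the order statistics of $M-2$ uniform points in the block, and let $t_0,t_{M-1}$ be its endpoints. Integrating over the two selected points first gives, for $i<j$,

$$\rho_{i,j}=\frac{M(M-1)}{L^2}\,\mathbb E\int_{t_{i-1}}^{t_i}\!\int_{t_{j-2}}^{t_{j-1}}\mathbf 1\{u<v\}\,B'(u)\otimes B'(v)\,dv\,du. \tag{8}$$

**Proof of (7) for two samples.** Here $g^2\sqrt L\asymp n^{-1/8}$. Lemma 1(iii) gives $\mathbb E_0R^2=O(n^{-3/8})$ in each of the $O(n^{1/4})$ blocks, which proves the first claim.

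For the second, write $W=\sum_jd_j$ with martingale differences $d_j=\xi_j\sum_{i<j}\rho_{i,j}\xi_i$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that

$$\mathbb E_0W^4\le C\,\mathbb E_0\Big(\sum_j\mathbb E_0(d_j^2\mid\xi_1,\dots,\xi_{j-1})\Big)^2+C\sum_j\mathbb E_0d_j^4 .$$

Put $\mu_4=\mathbb E_0\xi_1^4\le1/\min\lambda_a=o(\sqrt n)$. For deterministic vectors $v_i$, expanding the fourth power gives

$$\mathbb E_0\Big|\sum\xi_iv_i\Big|^4\le3\Big(\sum|v_i|^2\Big)^2+\mu_4\sum|v_i|^4.$$

Apply this to both terms. By Lemma 1, each $\rho_{i,j}^2$ is $O(g^4)$, their sum along a row or column is $O(g^4\log L)$, and their total is $O(g^4L)$. Thus

$$\mathbb E_0W^4\le Cg^4L\cdot g^4\big(L+\mu_4\log L+\mu_4^2\big)=o(L/n).$$

For the third claim, fix an integer $K\ge2$ and a small $\varepsilon>0$. Call the pair $(i,i+k)$ *central* if $k\le K$ and $\varepsilon M\le i\le(1-\varepsilon)M$. By Lemma 1(i),

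$$\rho_{i,i+k}^2\le Cg^4\Big(\frac1i+\frac1k\Big)\Big(\frac1k+\frac1{M+1-i-k}\Big).$$

Summing gives

$$\sum_{\text{non-central}}\rho_{i,j}^2\le Cg^4\big(L/K+\varepsilon L+\log^2L\big). \tag{9}$$

Now let $\varepsilon M\le i\le(1-\varepsilon)M$, and let $q$ be the density of $t_{i-1}$. It is unimodal and $\sup q\to0$, so for each fixed $u$,

$$\|\sqrt q-\sqrt{q(\cdot+u)}\|_2^2\le\|q-q(\cdot+u)\|_1\le2|u|\sup q\to0. \tag{10}$$

Let $i-1\le l<l+k\le i+K$. Given $t_l$, the increment $t_{l+k}-t_l$ is a Beta$(k,M-1-l-k)$ variable multiplied by $t_{M-1}-t_l$. Also $(t_{M-1}-t_l)/(M-l)\to1$ in probability. By Scheffé's lemma and (10), the law of $(t_l,t_{l+k}-t_l)$ is within $o(1)$ in total variation of $q\otimes\phi_k$, where $\phi_k$ is the Gamma$(k,1)$ density.

Extend $B$ to the line with $|B|\le g$, and put

$$r_0=g^{-2}\int qB^2,\qquad r_k=g^{-2}\iint q(x)\phi_k(u)B(x)B(x+u)\,dx\,du .$$

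Then $\mathbb E\,B(t_l)B(t_{l+k})=g^2(r_k+o(1))$, including for $k=0$. The double integral in (8) is $\frac12(B(t_i)-B(t_{i-1}))^2$ when $j=i+1$, and is a product of two increments of $B$ otherwise. Therefore

$$\rho_{i,i+1}=g^2\big(r_0-r_1+o(1)\big),\qquad \rho_{i,i+k}=g^2\big(2r_{k-1}-r_{k-2}-r_k+o(1)\big)\quad(2\le k\le K). \tag{11}$$

By (10), replacing $q(x)$ by $\sqrt{q(x)q(x+u)}$ changes $r_k$ by $o(1)$. Plancherel's formula for the function $\sqrt q\,B/g$ now gives a positive measure $\mu$ of mass $r_0\le1$ such that

$$r_k=\int\operatorname{Re}\zeta^k\,d\mu(\omega)+o(1),\qquad\zeta=(1-\mathrm i\omega)^{-1}.$$

Both formulas in (11) then become

$$\rho_{i,i+k}=g^2\int\omega^2\operatorname{Re}\zeta^k\,d\mu(\omega)+o(g^2).$$

Summing two geometric series gives

$$\sum_{k\ge1}\big(\omega^2\operatorname{Re}\zeta^k\big)^2=\frac{\omega^4}2\Big(\frac1{\omega^2}-\frac1{\omega^2+4}\Big)=\frac{2\omega^2}{\omega^2+4}\le2 .$$

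By Minkowski's inequality, $\sum_{k\le K}\rho_{i,i+k}^2\le(2+o(1))g^4$. Combine this with (9), and let $K\to\infty$ and $\varepsilon\to0$. We obtain $s_n^2\le(2+o(1))ng^4$, as required.

**Proof of (7) for three or more samples.** Now $B'$ and the $\xi_i$ are bounded. Any $S$ of size $r\ge2$, other than an adjacent pair, contains a subset of at least $\max(2,r/2)$ elements with no two consecutive. Since $Lg\to0$, Lemma 1 gives

$$\sum\mathbb E_0R^2\le C\,\frac nL\,\big(g^2\log L+L^4g^4\big)\to0.$$

Each $W$ is a sum of $O(L)$ martingale differences of size $O(g)$, so $\sum\mathbb E_0W^4=O(nLg^4)\to0$.

For $j=i+1$, the double integral in (8) equals $\int_{t_{i-1}}^{t_i}B\otimes dB+O(g^2)$. Using (6) and $\mathbb E(t_i-t_{i-1})=L/(M-1)$, we get $|\rho_{i,i+1}|\le(\kappa+o(1))n\delta$. This proves (7).

**The bound on the power.** By (7), the largest $|W+R|$ tends to zero in null probability, and $\sum(W+R)^2=s_n^2+o_P(1)$. The full likelihood ratio $\Lambda$ therefore satisfies

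$$\log\Lambda=\sum W-\tfrac12s_n^2+o_P(1). \tag{12}$$

Along any subsequence with $s_n\to s$, Lyapunov's theorem shows that $\Lambda$ converges in law to $\Lambda_s=\exp(sZ-s^2/2)$, with $Z$ standard normal. For $t>0$, the quantity $\mathbb E\min(\Lambda_s,t)$ is nonincreasing in $s$. Hence

$$\mathbb E_0\min(\Lambda,t)\ge\mathbb E\min(\Lambda_\sigma,t)-o(1).$$

This is uniform in the block counts, so it also holds unconditionally.

The power of any test $\varphi$ is at most $t\,\mathbb E_0\varphi+1-\mathbb E_0\min(\Lambda,t)$. Taking $t=\exp(-\sigma z_\alpha-\sigma^2/2)$ gives $\pi(\delta)\le\Phi(z_\alpha+\sigma)+o(1)$.

### A.4 Lower bounds for the power

We keep the experiment of A.3. We first find alternatives for which $s_n\to\sigma$, and then show that $\sum W$ can be computed from the original word.

**Two samples.** The assumption of Theorem 1 gives $n\delta\to0$. Choose integers $k_n$ with $k_n/n\to\infty$ and $k_n\delta\to0$. Take the odd triangular wave with slopes $\pm1$ and period $1/k_n$, and let $\Delta$ be its truncation at $\pm\delta$. Put

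$$F_1(u)=u+\lambda_2\Delta(u),\qquad F_2(u)=u-\lambda_1\Delta(u).$$

Then $B(x)=g\Delta(x/\nu)/\delta$ has mean zero and period tending to zero. It equals $\pm g$ outside a vanishing fraction of each period. Thus $r_0\to1$, and $r_k\to0$ for $k\ge1$.

By (11), for central pairs, $\rho_{i,i+k}/g^2$ tends to $1$ if $k=1$, to $-1$ if $k=2$, and to $0$ otherwise. With (9), this gives $s_n\to\sigma$ and, under $H_0$,

$$\sum W=g^2\sum_i\xi_i(\xi_{i+1}-\xi_{i+2})+o_P(1). \tag{13}$$

The sum on the right may run over the whole Poisson word, because the terms that cross block boundaries have total variance $O(g^4n/L)\to0$.

**Three or more samples.** Passing to a subsequence, assume that $\lambda$ converges. The family of loops does not depend on $\lambda$, and $|A_{abc}|\le\tau$. We can therefore choose loops with $|\mathcal A|/\tau=\kappa+o(1)$ whose lengths grow so slowly that $\tau g\to0$. For $p=3$, take the loop of Lemma 2.

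Parametrize the loop so that $\sum\lambda_a\gamma_a(t)=t$, and extend it by $\gamma_a(t+\tau)=\gamma_a(t)+\tau$. Let $F_a(u)$ be $\delta\gamma_a(u/\delta)$, truncated to $[0,1]$. All Kolmogorov distances are at most $\delta$. The truncation affects only the first and last blocks, whose contribution is negligible. In the other blocks,

$$\int_s^tB\otimes dB=\nu\delta\,(t-s)\,\mathcal A/\tau+O(\tau g^2).$$

By (8), $\rho_{i,i+1}=n\delta(\mathcal A/\tau+o(1))$. Hence $s_n\to\sigma$, and, as before,

$$\sum W=\frac{n\delta}\tau\sum_i\xi_i^\top\mathcal A\,\xi_{i+1}+o_P(1). \tag{14}$$

**Return to the original word.** We claim that under $H_0$, for $k=1,2$, deleting the surplus letters changes $\sum_i\xi_i\otimes\xi_{i+k}$ by $o_P(\sqrt n)$.

Let $d$ be the number of deleted letters. The retained $\xi_i$ sum to zero, and their squared norms sum to $(p-1)n$. Outside an event of arbitrarily small probability, $d\asymp n^{4/5}$, the deleted $\xi_i$ have sum $O(\sqrt n)$, and their squared norms have sum $O(d)$.

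Condition on such label counts and on the deleted positions. The retained letters and the deleted letters are then two independent uniform arrangements. Each entry of the change is a signed sum of $O(d)$ products involving two distinct positions, and each position occurs in $O(1)$ products. Each product has bounded second moment.

Consider a product of coordinates of $\xi$ at $j\le4$ distinct positions of one group. By inclusion–exclusion, its sum over all choices of distinct letters is a polynomial in power sums. A power sum of degree $h$ is $O(n^{h/2})$ in either group. The mean of the product is therefore $O((\sqrt n/d)^j)$.

Pairs of overlapping products thus contribute $O(d)$ to the second moment of the change. Disjoint pairs contribute $O(d^2(\sqrt n/d)^4)$. Both are $o(n)$, which proves the claim.

So (13) and (14) hold with the sums taken over the original word. Together with (12), they give a rank statistic $Y$ such that, under $H_0$,

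$$Y\Rightarrow\mathcal N(0,1),\qquad\log\Lambda=\sigma Y-\sigma^2/2+o_P(1).$$

By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), these relations imply $Y\Rightarrow\mathcal N(\sigma,1)$ under the alternative. The test based on $Y$ has limiting power $\Phi(z_\alpha+\sigma)$.

For $p=2$, (13) allows us to take $Y=V$. For $p=3$, let $\eta(a,b)$ be the antisymmetric function equal to $1$ on the pairs $12,23,31$. By (5), the antisymmetric function $e_a^\top\mathcal Ae_b-A_{123}\,\eta(a,b)/3$ sums to zero around the triangle. It therefore has the form $h(a)-h(b)$, and its contribution to (14) telescopes. We may take $Y=n\delta V_3/(3\sigma)$. This completes the proofs of Theorems 1 and 2. ∎

### A.5 Upper bounds for an arbitrary number of samples

We prove Proposition 3. Put $\varepsilon_I=n\omega_I$. We may assume that all $\varepsilon_I\le1/8$, since otherwise the claim is trivial. Compare the data with $n$ independent observations from $H$. Reveal the interval containing each observation and the order within each interval. These determine the word.

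We use the squared Hellinger distance $h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and $h$ bounds total variation. Since $|F_a(I)-H(I)|\le\omega_I$, the vector of interval memberships has

$$h^2\le n\sum_I\omega_I^2/H(I)\le4\sum_I\varepsilon_I^2.$$

Given the memberships, the orders in different intervals are independent. Within $I$, each conditional distribution function is within $\varepsilon=8\varepsilon_I$ of that of $H$.

Let $q_k$ be the supremum of the probability of a prescribed order, over $k$ independent variables with this property. Replace their laws one at a time by the common law. Given the other variables, the order requires one variable to lie in an interval, so each replacement changes its probability by at most $2\varepsilon q_{k-1}$.

If $4k^2\varepsilon\le1$, induction gives $q_j\le2/j!$ for $j\le k$. Every order of $k$ variables then has probability within $4k^2\varepsilon/k!$ of $1/k!$, and so $h^2\le16k^4\varepsilon^2$. If $4k^2\varepsilon>1$, then $h^2\le2\le32k^4\varepsilon^2$.

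Under $H$, the number of observations in $I$ has bounded fourth moment. The mean conditional total variation distance between the orders is therefore at most $C(\sum_I\varepsilon_I^2)^{1/2}$. Adding the distance between the memberships proves the first inequality. For the second, take $n$ intervals of equal $H$-mass. ∎

### A.6 Bounds for the sample sizes

We prove Propositions 2 and 4. An $m$-detectable alternative has $\mathrm{TV}\ge\beta-\alpha$ at $m$ observations per sample.

**Kolmogorov–Smirnov tests.** Put $\chi=5/4$ if $p=2$, and $\chi=3/2$ otherwise. By Propositions 1 and 3, every $m$-detectable alternative has Kolmogorov distance at least $cm^{-\chi}$. For a sample of size $N$,

$$\mathbb P\big(\sqrt N\|\hat F_a-F_a\|_\infty>x\big)\le2e^{-2x^2}$$

(Massart, 1990). So the critical value is $O(N^{-1/2})$, and the power is at least $\beta$ for $N\ge Cm^{2\chi}$.

Conversely, Theorems 1 and 2 provide $m$-detectable alternatives at distance $\delta\le Cm^{-\chi}$. Generate the samples by inversion from uniform samples, with empirical processes $\mathbb U_a$. Asymptotic equicontinuity gives

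$$\sqrt N\max_{a,b}\|\hat F_a-\hat F_b\|_\infty\le\max_{a,b}\|\mathbb U_a-\mathbb U_b\|_\infty+\sqrt N\delta+o_P(1).$$

The first term on the right has the null law of the statistic, whose limit has no atoms. For $N=\lfloor cm^{2\chi}\rfloor$ with $c$ small, the power is therefore eventually below $\beta$.

**Upper bound for the tree tests.** Write $T$ for either tree statistic, computed from $N\ge m^2$ observations per sample. Its null mean is $O(\log N)$, so by Markov's inequality its critical value is $O(\log N)$.

Let $K$ be the largest integer with $2^K\le N/\log^2N$. Let $N_a(I)$ count the observations of sample $a$ in $I$. For each $a$, both statistics give weight at least $c/N$ to the squared centred split count of every node above level $K$. Parseval's identity for the discrete Haar basis of the tree then gives, for all $k\le K$,

$$\sum_{I\text{ at level }k}\big(N_a(I)-N_b(I)\big)^2\le CNT .$$

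Apply Bernstein's inequality and a union bound over the intervals whose endpoints are quantiles $i/N$ of $F_a$. With probability tending to one, all intervals $I$ and all $a$ satisfy

$$|N_a(I)-NF_a(I)|\le C\big(\sqrt{NF_a(I)\log N}+\log N\big).$$

On this event, the nodes at level $k\le K$ have $H$-mass $2^{-k}(1+o(1))$. If in addition $T$ does not exceed its critical value, then for all $k\le K$,

$$\sum_{I\text{ at level }k}\big(F_a(I)-F_b(I)\big)^2\le C\,\frac{\log N}N. \tag{15}$$

Apply Proposition 3, for samples of size $m$, to the partition at the level $k_0$ with $pm\le2^{k_0}<2pm$. A subinterval of one of its cells is a union of at most two nodes from each level $k_0,\dots,K$, together with parts of at most two nodes of level $K$. By (15) and the Cauchy–Schwarz inequality,

$$\mathrm{TV}^2\le Cm^2\Big(\frac{\log^3N}N+\frac{m\log^4N}{N^2}\Big).$$

For $N\ge C'm^2\log^3m$ with $C'$ large, this contradicts $\mathrm{TV}\ge\beta-\alpha$. So the test rejects on an event whose probability tends to one, uniformly over $m$-detectable alternatives.

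**Lower bound for the two-sample tree test.** Put $h=C_0/m$. Let $(f_1,f_2)$ equal $(2,0)$ on $[0,h]$, $(0,2)$ on $(h,2h]$, and $(1,1)$ on $(2h,1]$. Choose $k$ with $2^{-k}\le\alpha$. The test that rejects when the $k$ smallest observations all belong to the first sample has level at most $\alpha$. Its power is at least $\beta$ if $C_0$ is large, so this alternative is $m$-detectable.

With $N$ observations per sample, its word can be obtained from the word of uniform samples by sorting the $J\sim\mathrm{Bin}(2N,2h)$ letters that lie in $[0,2h]$. The quantity $\sqrt T$ is a seminorm of the indicator vector of the first sample. Sorting changes this vector by a bounded vector with sum zero, supported on the first $J$ positions.

Levels whose leftmost child contains all these positions are unaffected. Any other level has nodes of size $s=O(J)$, and contributes $O(Js/N)$ to the squared seminorm of the change. Summing over levels, the values $T_{\rm alt}$ and $T_{\rm null}$ of the statistic satisfy

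$$\sqrt{T_{\rm alt}}\le\sqrt{T_{\rm null}}+CJ/\sqrt N. \tag{16}$$

Caron et al. (2012, Proposition 1 and their equation (15)) couple $T_{\rm null}$, with $L^2$ error $O(N^{-1/2}\log N)$, to

$$\sum_{k=0}^{\lfloor\log_2(2N)\rfloor-1}2^{-k}Z_k,$$

where the $Z_k$ are independent $\chi^2(2^k)$ variables. This sum has mean $O(\log N)$ and bounded variance. Its density is at most one, because $Z_1/2$ is standard exponential.

Take $N=\lfloor cm^2/\log m\rfloor$. By (16), $T_{\rm alt}\le T_{\rm null}+C\sqrt c$ with probability tending to one. The power is therefore at most $\alpha+C\sqrt c+o(1)$, which is below $\beta$ for small $c$. ∎
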